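# BREAKDOWN POINTS OF AFFINE EQUIVARIANT LOCATION ESTIMATORS THAT ARE MONOTONE ON AVERAGE

Claude

*Autonomous unpublished manuscript*

SUMMARY. Locally integrable, permutation invariant location estimators in $\mathbf R^d$, $d\ge2$, are considered. Such an estimator is called monotone on average if moving one observation in a uniformly distributed direction does not, in expectation, move the estimate against that direction. Among the notions of monotonicity that confine Jacobians to a closed convex cone, this is the only one admitting an affine equivariant estimator essentially different from the sample mean. A version of Tukey's halfspace median is shown to be monotone on average. Over two classes of distributions, it is also shown to have the highest limiting breakdown point that any affine equivariant estimator with this property can guarantee. Over all absolutely continuous distributions the optimal value is $1/(d+1)$. Over the centrally symmetric ones it is $1/3$ for addition, and $1/3$ ($d=2$) or $1/4$ ($d\ge3$) for replacement. Without monotonicity each value would be $1/2$. For fixed sample size, the best guaranteed replacement breakdown point, and the best tail performance along an axis of a heavy-tailed product distribution, are determined to within $2(d-2)$ observations, and so exactly in the plane.

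*AMS subject classification.* Primary 62H12, 62F35; Secondary 62G35, 42B10.

*Key words and phrases.* Affine equivariance, monotonicity, breakdown point, halfspace median, tail behavior, divergence-free vector fields.

## 1. Introduction

Let $X=(x_1,\dots,x_n)$ be a data set in $\mathbf R^d$, regarded also as an $n\times d$ matrix. Throughout, $d\ge 2$, and a location estimator $T_n$ is a Borel, locally integrable, permutation invariant map of data sets into $\mathbf R^d$. It is *affine equivariant* if
$$T_n(Ax_1+b,\dots,Ax_n+b)=AT_n(X)+b$$
for all nonsingular $A$ and all $b$.

Robustness is measured as in Donoho and Huber (1983). The *replacement breakdown point* $\mathrm{RBP}(T_n,X)$ is the least $m/n$ such that replacing $m$ observations can make $T_n$ unbounded. For a sequence $T=(T_n)$, the *addition breakdown point* $\mathrm{ABP}(T,X)$ is the least $m/(n+m)$ such that adjoining $m$ points can make $T_{n+m}$ unbounded.

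On the line, an estimator is monotone if it is nondecreasing in each observation. The median is monotone and affine equivariant and has breakdown point $1/2$, and Bassett (1991) characterized it by these properties. He *et al.* (1990) connected the breakdown points of monotone estimators with their tail behavior. Rousseeuw (1994) discussed the failure of monotonicity for other high breakdown methods.

In $\mathbf R^d$, many affine equivariant estimators have breakdown points tending to $1/2$ at all samples in general position; see Donoho (1982), Davies (1987), and Lopuhaä and Rousseeuw (1991). Zuo (2000) asked whether an estimator can be monotone and affine equivariant and have the best breakdown point, and pointed to a trade-off among the three properties. He called $T_n$ monotone if $u'T_n(X)\le u'T_n(X^*)$ whenever $u'x_i\le u'x_i^*$ for all $i$. The weaker *directional monotonicity* of Ghosh and Sengupta (1999) asks this only when $x_i^*=x_i+c_iu$ with $c_i\ge0$. (Their notions based on contractions do not directly extend the univariate one, and are not treated here.) Zuo also showed that the halfspace median of Tukey (1975) is not monotone in his sense.

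In this paper the trade-off is determined for every notion of monotonicity given by a closed convex cone of Jacobians. With one exception, each of these leaves only the sample mean among affine equivariant estimators. The exception, *monotonicity on average*, is directional monotonicity averaged over the direction. For it, the highest limiting breakdown points that can be guaranteed are as follows (Theorem 4.2).

| Class of distributions | ABP | RBP |
|---|---|---|
| absolutely continuous | $1/(d+1)$ | $1/(d+1)$ |
| absolutely continuous and centrally symmetric | $1/3$ | $1/3$ if $d=2$; $1/4$ if $d\ge3$ |

These numbers are known as the breakdown points of the halfspace median; see Donoho and Gasko (1992) and Zhu, Jiao and Steinhardt (2020). It is shown here that they bound every affine equivariant estimator that is monotone on average, and that a version of the halfspace median belongs to this class.

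The upper bounds use data clustered near the vertices of a simplex, a familiar configuration. Zhu *et al.* (2020) applied it to the halfspace median, Davies and Gather (2007) to distributions with atoms, and Chen and Cherapanamjeri (2023) to uniform bounds on the Mahalanobis error. By itself it cannot bound breakdown points at samples in general position, as the high breakdown estimators above show. The step that uses monotonicity is a rigidity theorem for vector fields with bounded divergence in each argument (Proposition 4.1). It requires no continuity of the estimator.

Section 2 classifies the notions of monotonicity. Section 3 proves that a halfspace median is monotone on average. Section 4 contains the bounds on breakdown points, and Section 5 those on tail behavior. Section 6 discusses the resulting trade-off and what remains open. Standard facts on distributions and Fourier transforms are used as in Hörmander (1990).

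## 2. Notions of Monotonicity for Affine Equivariant Estimators

Let $\sigma$ be the uniform probability on the unit sphere.

DEFINITION 2.1. $T_n$ is *monotone on average* if for every $i$, every $t>0$ and almost every $X$,
$$\int u'\{T_n(x_1,\dots,x_i+tu,\dots,x_n)-T_n(X)\}\,\sigma(du)\ge0. \tag{2.1}$$

On the line this would be ordinary monotonicity, up to null sets. Write $J_i=\partial T_n/\partial x_i$ for the Jacobian in the sense of distributions, and $\operatorname{div}_iT_n=\operatorname{tr}J_i$. For smooth $T_n$, the left side of (2.1) is $t/d$ times the average of $\operatorname{div}_iT_n$ over the ball of radius $t$ about $x_i$. By mollification, Definition 2.1 is therefore equivalent to
$$\operatorname{div}_iT_n\ge0,\qquad i=1,\dots,n. \tag{2.2}$$

REMARK 2.1. For $T_n$ of polynomial growth, the identity of Stein (1981) gives another reading of (2.2). It says that $\operatorname{tr}\operatorname{Cov}(T_n,X_i)\ge0$ whenever the $X_l$ are independent $N(a_l,s^2I)$, whatever the $a_l$ and $s$. □

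DEFINITION 2.2. Let $\mathcal C$ be a closed convex cone of $d\times d$ matrices with $I\in\mathcal C$ and $-I\notin\mathcal C$. Then $T_n$ is *$\mathcal C$-monotone* if $\langle J_i,\phi\rangle\in\mathcal C$ for all $i$ and all test functions $\phi\ge0$.

Estimators monotone in Zuo's sense satisfy this with $\mathcal C=\{cI:c\ge0\}$. Directionally monotone ones satisfy it with $\{J:u'Ju\ge0\text{ for all }u\}$. Those preserving the order of a closed pointed convex cone $K\ne\{0\}$, such as the coordinatewise order, satisfy it with $\{J:JK\subset K\}$. Monotonicity on average is the case $\mathcal C_0=\{J:\operatorname{tr}J\ge0\}$.

THEOREM 2.1. *If $T_n$ is affine equivariant and $\mathcal C$-monotone for some $\mathcal C\ne\mathcal C_0$, then $T_n$ is the sample mean almost everywhere.*

PROOF. Let $\mathcal J\subset\mathcal C$ be the closure of $\{\langle J_i,\phi\rangle:\phi\ge0\}$. It is a convex cone that does not depend on $i$. By equivariance it is invariant under conjugation.

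Suppose $\mathcal J$ contains a nonscalar matrix. That matrix has conjugates with $(1,2)$ entry $1$ and $-1$. Conjugate these by $\operatorname{diag}(t,t^{-1},1,\dots,1)$, divide by $t^2$ and let $t\to\infty$. This gives $\pm E_{12}\in\mathcal J$, where $E_{bc}$ denotes a matrix unit. The conjugates of $E_{12}$ span the matrices of trace zero, so $\mathcal C$ contains all of these. As $I\in\mathcal C$ and $-I\notin\mathcal C$, we get $\mathcal C=\mathcal C_0$, a contradiction.

Hence $J_i=w_iI$ for scalar distributions $w_i$. Write $\partial_{lb}$ for differentiation in coordinate $b$ of $x_l$, and $T_{n,c}$ for coordinate $c$ of $T_n$. Taking $c\ne b$ gives $\partial_{lb}w_i=\partial_{ic}\partial_{lb}T_{n,c}=0$. So the $w_i$ are constant, and equivariance and permutation invariance identify $T_n$ with the mean. □

Only monotonicity on average remains to be studied. The next lemma allows a weaker hypothesis.

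LEMMA 2.1. *Let $T_n$ be affine equivariant, with each $\operatorname{div}_iT_n$ bounded below by a constant. Then the $w_i=d^{-1}\operatorname{div}_iT_n$ are bounded functions, and almost everywhere*
$$\sum_iw_i=1,\qquad T_n=\sum_iw_ix_i .$$
*In particular, if $T_n$ is monotone on average, it lies in the convex hull of the data almost everywhere.*

PROOF. Translation equivariance gives $\sum_iJ_i=I$, so $\sum_iw_i=1$. Each $w_i$ is thus bounded on both sides. Differentiating the equivariance identity for $A=I+tE_{bc}$ at $t=0$ gives $\sum_ix_{ic}\,\partial_{ib}T_{n,b}=T_{n,c}$. Now sum over $b$. □

## 3. Monotonicity of the Halfspace Median

The *depth* of $\theta$ in $X$ is $\min_{\|u\|=1}\#\{i:u'x_i\ge u'\theta\}$. It is at least $k$ exactly when $\theta$ lies in the convex hull of every $n-k+1$ of the observations. By the centerpoint theorem (Rado, 1946), some point has depth at least
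$$k_n=\lceil n/(d+1)\rceil .$$
A *halfspace median* is a point of maximal depth.

THEOREM 3.1. *For each $n$ there is an affine equivariant estimator $H_n$ such that, at every data set $X$, the point $H_n(X)$ is a halfspace median and (2.1) holds for all $i$ and $t$.*

PROOF. *Construction.* Let $\Delta$ be the probability simplex in $\mathbf R^n$. For $M\ge1$, $S\subset\{1,\dots,n\}$ and $\theta\in\operatorname{conv}X$, put
$$\phi_S(w)=M^{|S|}\sum_{l\notin S}w_l-\sum_{l=1}^n\sqrt{w_l},\qquad g_S(\theta)=\min\Big\{\phi_S(w):w\in\Delta,\ \sum_lw_lx_l=\theta\Big\}.$$
The Hessian of $\phi_S$ is at least $I/4$. Hence the minimizer $w^S$ is unique, and $g_S$ is lower semicontinuous and strongly convex with modulus $1/(4\|X\|^2)$.

Let $T^M(X)$ be the unique minimizer of $\max_Sg_S$. It is affine equivariant, permutation invariant and semialgebraic in $(M,X)$. A bounded semialgebraic function of one variable has a limit at infinity (Bochnak, Coste and Roy, 1998). So we may define $H_n(X)=\lim_{M\to\infty}T^M(X)$.

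Let $k$ be the maximal depth and $j=n-k+1$. At a deepest point, $g_S\le0$ for $|S|\ge j$, and $g_S\le M^{j-1}$ otherwise. Hence all $g_S\le M^{j-1}$ at $T^M$, and there
$$\sum_{l\notin S}w^S_l\le(1+\sqrt n)/M\qquad\text{whenever }|S|=j.$$
Thus $H_n(X)$ lies in the convex hull of every $j$ observations, and is a halfspace median.

*Reduction.* Fix $i$ and the observations other than $x_i$. Suppose first that their affine hull $L$ is not $\mathbf R^d$. At some $x_i\notin L$, write $H_n=\alpha x_i+\sum_{l\ne i}\alpha_lx_l$ as a convex combination. Affine maps fixing $L$ pointwise show that the same formula holds for every $x_i\notin L$. The integral in (2.1) is then $\alpha t\ge0$.

Suppose now that $L=\mathbf R^d$, and let $x_i$ range over a large ball. Fix $M$, and let $\theta_\beta$ minimize $\sum_Se^{\beta g_S}$. The function $\beta^{-1}\ln\sum_Se^{\beta g_S}$ is within $\beta^{-1}n\ln2$ of $\max_Sg_S$, so $\theta_\beta\to T^M$ as $\beta\to\infty$. All these points lie in $\operatorname{conv}X$. By the divergence theorem and dominated convergence, it suffices to show that $\theta_\beta$ is smooth in $x_i$ and that
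$$\operatorname{div}_i\theta_\beta\ge-C\beta^{-1/2} \tag{3.1}$$
on the ball, with $C$ independent of $\beta$.

*Smoothness.* The derivative of $\phi_S$ at $w$ along the segment to $(1/n,\dots,1/n)$ is at most
$$M^n+\frac{\sqrt n}{2}-\frac1{2n\sqrt{\min_lw_l}} .$$
This is negative when $\min_lw_l<\delta$, for some $\delta=\delta(M,n)>0$. If every $w^S$ at $\theta_\beta$ had an entry below $\delta$, a small step toward the sample mean would lower every $g_S$. So $\theta_\beta$ is a convex combination of the data with all weights at least $\delta$. Consequently $(\theta_\beta,x_i)$ stays in a compact subset, independent of $\beta$, of the open set where $\theta$ is interior to $\operatorname{conv}X$.

On that open set some feasible $w$ is strictly positive. Then so is $w^S$, because the square root has infinite slope at zero. The Lagrange system for $w^S$ is nonsingular, so $w^S$ and $g_S$ are smooth in $(\theta,x_i)$. By the implicit function theorem, $\theta_\beta$ is smooth in $x_i$.

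*The divergence.* Put $\gamma_S=\nabla_\theta g_S$. This is the multiplier of the constraint $\sum_l w_lx_l=\theta$, and the envelope theorem gives
$$\nabla_{x_i}g_S=-w_i^S\gamma_S. \tag{3.2}$$
At $\theta_\beta$, set
$$p_S=\frac{e^{\beta g_S}}{\sum_Re^{\beta g_R}},\qquad Q_S=p_S(\nabla_\theta^2g_S+\beta\gamma_S\gamma_S'),\qquad Q=\sum_SQ_S,\qquad h_S=\nabla_\theta w_i^S .$$
Differentiate $\sum_Se^{\beta g_S}\gamma_S=0$ in $x_i$, taking the mixed derivatives from (3.2). The result is
$$Q\,\frac{\partial\theta_\beta}{\partial x_i}=\sum_S\big(w_i^SQ_S+p_Sh_S\gamma_S'\big).$$
Therefore
$$\operatorname{div}_i\theta_\beta=\sum_Sw_i^S\operatorname{tr}(Q^{-1}Q_S)+\sum_Sp_S\,\gamma_S'Q^{-1}h_S .$$

The first sum is nonnegative, since $Q$ and the $Q_S$ are positive definite. For the second, note that
$$\beta\sum_Sp_S\gamma_S'Q^{-1}\gamma_S\le\operatorname{tr}(Q^{-1}Q)=d.$$
Moreover, $Q^{-1}$ is bounded by strong convexity and the $h_S$ are bounded by compactness, both uniformly in $\beta$. The Cauchy–Schwarz inequality yields (3.1). □

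REMARK 3.1. The theorem concerns one particular choice from the deepest region. Nothing is claimed about other choices, such as its centroid. □

## 4. Breakdown Points of Estimators Monotone on Average

A robust affine equivariant estimator must approach a hyperplane when most of the data are flattened onto it. Near data clustered at the vertices of a simplex, this requirement applies to all $d+1$ facets, and no point lies on all of them. A high breakdown estimator meets it by varying rapidly with the shapes of the clusters. We show that this is impossible when the divergences are bounded.

### 4.1 A rigidity theorem

Let $q\ge2$, and let $G:\mathbf R^{N\times q}\to\mathbf R^q$ be a function of the rows $z_1,\dots,z_N$ of $Z$. Call $G$ *tame* if $G$ and all $\operatorname{div}_iG$ belong to $L^\infty_{\rm loc}$. A sequence is *uniformly tame* if the local bounds are uniform.

Let $\lambda$ be an affine function on $\mathbf R^q$ with linear part $\ell\ne0$. Complete $\ell$ to linear coordinates $(\ell,y)$, and accordingly write $Z=(v,Y)$ with $v\in\mathbf R^N$ and $Y\in\mathbf R^{N\times(q-1)}$. For $\psi\in C_c^\infty$ put
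$$F_\psi(v)=\int\lambda(G(v,Y))\,\psi(Y)\,dY .$$
Divergences do not depend on the choice of linear coordinates, so
$$\frac{\partial F_\psi}{\partial v_i}=\int\{\psi\operatorname{div}_iG+y(G)'\nabla_{y_i}\psi\}\,dY. \tag{4.1}$$
For tame $G$, the function $F_\psi$ therefore has a locally Lipschitz version, which is always the one used.

A uniformly tame sequence has a subsequence converging locally weak* to a tame field. Along it, each $F_\psi$ converges locally uniformly to that of the limit, by (4.1) and the Arzelà–Ascoli theorem.

For $I\subset\{1,\dots,N\}$, let $\mathbf R^I$ be the set of vectors supported in $I$. Say that $\lambda(G)$ *vanishes on* $\mathbf R^I$ if $F_\psi=0$ there for every $\psi$. Let $D_\epsilon$ multiply the coordinates outside $I$ by $\epsilon$. By continuity, for $\phi\in C_c^\infty(\mathbf R^N)$,
$$\int F_\psi(D_0v)\phi(v)\,dv=\lim_{\epsilon\downarrow0}\iint\lambda(G(D_\epsilon v,Y))\,\phi(v)\psi(Y)\,dv\,dY. \tag{4.2}$$
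Thus $\lambda(G)$ vanishes on $\mathbf R^I$ exactly when all these limits are zero. Limits in $\epsilon$ will be taken along a sequence.

The *spectrum* of a bounded function $f(v,Y)$ is the support of its Fourier transform $\hat f(\zeta,\eta)$. We regard $(\zeta,\eta)$ as an $N\times q$ matrix.

LEMMA 4.1. *Let $f$ be bounded, with $v\mapsto f(v,\cdot)\in L^\infty$ weak\* continuous. Suppose that its spectrum consists of matrices of rank at most $r$, where $1\le r\le q-1$. Let the rows of $\eta^0$ indexed by $I$, $|I|=r$, be linearly independent. Assume either that*

(a) *$f(v,\cdot)=0$ whenever $v$ has at most $2r$ nonzero entries, or that*

(b) *$f(v,\cdot)=0$ for $v\in\mathbf R^I$, and the product of $\hat f$ with each minor of order $r+1$ of $(\zeta,\eta)$ is zero.*

*Then no point $(\zeta,\eta^0)$ is in the spectrum of $f$.*

PROOF. Choose $r$ columns of $\eta$ whose submatrix $A$ in the rows $I$ is invertible at $\eta^0$. Let $C$ be their submatrix in the other rows. On $O=\{\eta:\det A\ne0\}$ put $L=CA^{-1}$. Split $\zeta=(\kappa,\tau)$ and $v=(p,\omega)$ according to $I$ and its complement. At a point of the spectrum with $\eta\in O$, the vector $\zeta$ is in the span of the chosen columns, so $\tau=L\kappa$.

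Fix $h\in C_c^\infty(\mathbf R^r)$ and $\chi\in C_c^\infty(O)$, and define
$$k_{p,\omega}(\eta)=h(p+L'\omega)\chi(\eta),\qquad P(\omega)=\iint f(p,\omega,Y)\,\hat k_{p,\omega}(Y)\,dY\,dp .$$
The function $P$ is continuous. We claim that
$$|P(\omega)|\le\text{const}\,(1+\|\omega\|)^r. \tag{4.3}$$

Let $t=\|\omega\|\ge1$. After an orthogonal change of the coordinates of $C$, the $r$ entries of $c=C'\omega/t$ are among the coordinates of $\eta$. We have
$$p+L'\omega=(A')^{-1}(A'p+tc).$$
On the support of $\chi$, the quantities $A$, $A^{-1}$ and $c$ are bounded. Hence $k_{p,\omega}=0$ unless $\|p\|\le\text{const}\cdot t$.

For such $p$, replace the coordinates $c$ by $c^*=A'p+tc$. This is an invertible linear change of $\eta$, so it does not alter the $L^1$ norm of the Fourier transform. In the new coordinates the function is $h((A')^{-1}c^*)\chi$, with $c=(c^*-A'p)/t$ substituted in $\chi$. Its support, and its derivatives of each order, are bounded uniformly in $p$ and $\omega$. So $\|\hat k_{p,\omega}\|_1$ is uniformly bounded, and integration over $p$ gives (4.3).

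Let $\check h$ be the inverse Fourier transform of $h$. For $g\in C_c^\infty(\mathbf R^{N-r})$, consider the Schwartz function
$$\Theta(\kappa,\tau,\eta)=\check h(\kappa)\,\chi(\eta)\,g(\tau-L\kappa).$$
Its Fourier transform is $\hat g(\omega)\hat k_{p,\omega}(Y)$, so
$$\langle\hat f,\Theta\rangle=\langle\hat P,g\rangle. \tag{4.4}$$
If $0\notin\operatorname{supp}g$, the support of $\Theta$ misses the spectrum of $f$, and the left side is zero. Hence $\hat P$ is supported at the origin. By (4.3), $P$ is a polynomial of degree at most $r$.

Under (a), $P(\omega)=0$ whenever $\omega$ has at most $r$ nonzero entries. Each monomial of $P$ involves at most $r$ variables, so $P=0$.

Under (b), note that each entry of $(\det A)(\tau-L\kappa)$ is, up to sign, a minor of order $r+1$. By (4.4), the product of $\hat P$ with each coordinate function is zero, so $P$ is constant. Since $P(0)=0$, again $P=0$.

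Thus $\langle\hat f,\Theta\rangle=0$ for all $h,\chi,g$. The functions $\check h$ are dense in the Schwartz space, so this persists with any test function in place of $\check h$. In the coordinates $(\kappa,\eta,\tau-L\kappa)$, the distribution $\hat f$ then annihilates all tensor products of test functions. Hence it vanishes on $\mathbf R^N\times O$. □

PROPOSITION 4.1. *Let $\lambda_0,\dots,\lambda_q$ be the barycentric coordinates of a simplex in $\mathbf R^q$, $q\ge2$, and let $G$ be tame.*

(i) *For some $j$ and some $I$ with $|I|\le\max\{q-1,2q-4\}$, the function $\lambda_j(G)$ does not vanish on $\mathbf R^I$.*

(ii) *If $q=2$ and $A_0,A_1,A_2$ partition $\{1,\dots,N\}$, then for some $j$ the function $\lambda_j(G)$ does not vanish on $\mathbf R^{A_j}$.*

PROOF. Suppose that the assertion in question fails. The fields $G(\epsilon Z)$, $0<\epsilon\le1$, are uniformly tame. Let $U$ be a subsequential limit as $\epsilon\to0$. Then $U$ is bounded on the whole space, $\operatorname{div}_iU=0$ for all $i$, and $U$ inherits the vanishing properties of $G$.

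Put $f_j=\lambda_j(U)$, so that $\sum_jf_j=1$, and let $\ell_j$ be the linear part of $\lambda_j$. In the coordinates attached to $\ell_j$ we have $\sup|F_\psi|\le\|f_j\|_\infty\|\psi\|_1$. The functionals $\psi\mapsto F_\psi(v)$ therefore define a weak* continuous version of $v\mapsto f_j(v,\cdot)$. We show that every $f_j$ is zero, which is a contradiction.

Let $\xi\in\mathbf R^{N\times q}$ be dual to $Z$. The divergence conditions say that
$$\xi\hat U=0. \tag{4.5}$$
By Cramer's rule, every minor of order $q$ of $\xi$ annihilates $\hat U$ and each $\hat f_j$. In particular, their supports consist of matrices of rank at most $q-1$.

(i) Suppose that the spectrum of $U$ consists of matrices of rank at most $r$, where $1\le r\le q-1$. Let $\xi^0$ have rank $r$. In the coordinates attached to $\ell_j$, the matrix $\eta$ represents the restriction of $\xi$ to $\ker\ell_j$. So $\eta^0$ has rank $r$ for each $j$ in
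$$\mathcal G=\{j:\ker\xi^0\not\subset\ker\ell_j\}.$$
Apply Lemma 4.1, using (b) if $r=q-1$ and (a) if $r\le q-2$. It gives $\ell_j(\hat U)=0$ near $\xi^0$ for all $j\in\mathcal G$.

A vector annihilated by $\xi^0$ and by these $\ell_j$ is annihilated by all of $\ell_0,\dots,\ell_q$, and so is zero. Hence the matrix formed by $\xi$ and the rows $\ell_j$, $j\in\mathcal G$, has a smooth left inverse near $\xi^0$. Together with (4.5), this gives $\hat U=0$ near $\xi^0$.

By downward induction on $r$, the spectrum of $U$ is contained in $\{0\}$. Being bounded, $U$ is constant. Each $f_j$ vanishes at $v=0$, and so is zero.

(ii) Let $i\in A_j$, and use the coordinates attached to $\ell_j$. By Lemma 4.1(b) with $I=\{i\}$, the spectrum of $f_j$ lies in $\{\eta_i=0\}$. Since $f_j$ is bounded, it does not depend on $y_i$.

The other component $g=y(U)$ satisfies $\partial g/\partial y_i=-\partial f_j/\partial v_i$, whence $\partial^2g/\partial y_i^2=0$. By boundedness, $g$ does not depend on $y_i$ either. Thus $U$ is unchanged when a row $z_i$, $i\in A_j$, is translated along $\ker\ell_j$.

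Now fix $j$. For $l\ne j$, the line $\ker\ell_l$ is transversal to $\ker\ell_j$. Translating the rows outside $A_j$ along their respective lines shows that each $f_j(v,\cdot)$ is a translate of some $f_j(v^*,\cdot)$ with $v^*\in\mathbf R^{A_j}$. Hence $f_j=0$. □

### 4.2 Finite sample breakdown points

Put
$$m_n=k_n+2(d-2)=\lceil n/(d+1)\rceil+2(d-2).$$
Write $X=(v,Y)$, where $v$ is the first column.

LEMMA 4.2. *Let $T_n$ be affine equivariant, with each $\operatorname{div}_iT_n$ bounded below. Then $T_n$ is tame, and for some $I$ with $|I|\le m_n$ its first coordinate $T_{n,1}$ does not vanish on $\mathbf R^I$.*

PROOF. Tameness follows from Lemma 2.1. Partition the indices into $A_0,\dots,A_d$, each of size at most $k_n$. Let $X^0$ place the observations in $A_j$ at vertex $j$ of a simplex, and put $G(Z)=T_n(X^0+Z)$.

In the coordinates attached to $\lambda_j$, equivariance under the affine map $(\lambda_j,y)$ gives
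$$\lambda_j(G(v,Y))=T_{n,1}(\mathbf 1_{A_j}+v,\;Y^0+Y),$$
where $Y^0$ contains the $y$-coordinates of $X^0$. If the lemma were false, $\lambda_j(G)$ would vanish on $\mathbf R^I$ whenever $|I\cup A_j|\le m_n$. This contradicts Proposition 4.1(i) if $d\ge3$, and Proposition 4.1(ii) if $d=2$. □

THEOREM 4.1. (i) *Let $T_n$ be affine equivariant. Suppose that it is monotone on average, or merely that each $\operatorname{div}_iT_n$ is bounded below. Then $\mathrm{RBP}(T_n,X)\le m_n/n$ on a set of data of positive Lebesgue measure.*

(ii) *$\mathrm{RBP}(H_n,X)\ge k_n/n$ at every $X$.*

*In particular, in the plane, the highest RBP guaranteed at all samples in general position by an affine equivariant estimator that is monotone on average is exactly $\lceil n/3\rceil/n$.*

PROOF. (i) Take $I$ from Lemma 4.2. By equivariance,
$$T_{n,1}(D_\epsilon v,Y)=\epsilon\,T_{n,1}(\epsilon^{-1}D_\epsilon v,Y).$$
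The data set on the right differs from $(v,Y)$ only in the rows $I$. If the RBP exceeded $m_n/n$ almost everywhere, this expression would tend to zero almost everywhere. By Lemma 2.1 and dominated convergence, all the limits (4.2) would be zero. This contradicts the choice of $I$.

(ii) After fewer than $k_n$ replacements, $H_n$ has depth greater than the number of replaced points. It therefore lies in the convex hull of the others. □

REMARK 4.1. Part (i) has a consequence for every affine equivariant estimator whose RBP exceeds $m_n/n$ at all samples in general position, as the classical high breakdown estimators do for large $n$. For such an estimator, the left side of (2.1) divided by $t$ is not bounded below. A displacement of one observation can move the estimate backwards, on average, by an arbitrarily large multiple of that displacement. □

### 4.3 Limiting breakdown points

Let $T=(T_n)$ be a sequence of estimators and $\mathcal P$ a class of distributions. Define $\varepsilon_A(T,\mathcal P)$ as the supremum of those $\varepsilon_0$ for which
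$$\Pr\{\mathrm{ABP}(T,(X_1,\dots,X_n))>\varepsilon_0\}\to1$$
under independent sampling from each fixed $P\in\mathcal P$. No uniformity in $P$ is required. Define $\varepsilon_R$ likewise from the RBP. The events involved are universally measurable, since the estimators are Borel.

Let $\mathcal P_{\rm ac}$ be the class of absolutely continuous distributions on $\mathbf R^d$, and $\mathcal P_{\rm sym}$ the class of its centrally symmetric members.

THEOREM 4.2. *Let each $T_n$ be affine equivariant and monotone on average. Then*
$$\varepsilon_A(T,\mathcal P_{\rm ac})\le\frac1{d+1},\qquad \varepsilon_R(T,\mathcal P_{\rm ac})\le\frac1{d+1},$$
$$\varepsilon_A(T,\mathcal P_{\rm sym})\le\frac13,\qquad \varepsilon_R(T,\mathcal P_{\rm sym})\le\frac1{\min\{d,3\}+1}.$$
*For the halfspace medians $(H_n)$, equality holds in all four.*

PROOF. *Lower bounds.* These follow by the depth argument of Donoho and Gasko (1992) and Zhu *et al.* (2020). The median stays in the convex hull of the uncontaminated points whenever the maximal depth exceeds the number $m$ of contaminating points. The centerpoint theorem therefore gives $1/(d+1)$ in all cases.

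For $P\in\mathcal P_{\rm sym}$, the center has depth $n/2+o(n)$ almost surely, by the Glivenko–Cantelli theorem for halfspaces. Additions do not lower this depth, and $m$ replacements lower it by at most $m$. So $n/2-o(n)$ additions, or $n/4-o(n)$ replacements, are tolerated. This gives $1/3$ and $1/4$.

*Upper bounds.* Each bound has the form $1/(q+1)$. Here $q=d$ for $\mathcal P_{\rm ac}$, while for $\mathcal P_{\rm sym}$ we have $q=2$ for addition and $q=\min\{d,3\}$ for replacement. Suppose that the relevant breakdown point exceeds some $\varepsilon_0>1/(q+1)$ with probability tending to one, at each member of the relevant class. We construct a tame field contradicting Proposition 4.1(i).

*Step 1: a family of distributions.* Let $\pi$ be the projection on the first $q$ coordinates. Let $a_0,\dots,a_q$ be the vertices of a simplex in $\mathbf R^q\times\{0\}$, with barycentric coordinates $\lambda_j$. Put $s=2q$, and choose an integer $K>s$ such that
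$$\alpha=1-\frac q{q+1}\Big(1-\frac sK\Big)<\varepsilon_0 .$$
Let $N=Kd$. Divide the rows of $W\in\mathbf R^{N\times d}$ into square blocks $W_1,\dots,W_K$. We consider only those $W$ whose blocks are invertible; the rest form a null set.

Let $(c_i,b_i,V_i)$, $i\ge1$, be independent and uniform on $\{0,\dots,q\}\times\{1,\dots,K\}\times[-1,1]^d$. Define
$$X_i(W)=a_{c_i}+W_{b_i}'V_i,\qquad \Gamma_n(W)=E\,T_n(X_1(W),\dots,X_n(W)).$$
The sample $X(W)$ has a density. By Lemma 2.1, almost surely
$$\|T_n(X(W))\|\le C(1+\|W\|), \tag{4.6}$$
with $C$ independent of $n$.

Suppose for a moment that $T_n$ is smooth, with nonnegative divergences summing to $d$. The divergence of $\Gamma_n$ in row $l$ of block $b$ is then
$$E\sum_i\mathbf 1\{b_i=b\}\,V_{il}\,\operatorname{div}_iT_n(X(W)),$$
which lies in $[-d,d]$. This applies to the mollifications of $T_n$. Their expectations converge to $\Gamma_n$ locally boundedly, because the sample has a density. So the divergences of $\Gamma_n$ lie in $[-d,d]$ for every $n$.

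Write $W=(Z,Z^*)$, where $Z$ consists of the first $q$ columns. For a smooth, compactly supported probability density $\rho$, put
$$G_n(Z)=\int\pi\Gamma_n(Z,Z^*)\,\rho(Z^*)\,dZ^* .$$
If $q=d$, put $G_n=\Gamma_n$. Integration by parts in $Z^*$, as in (4.1), shows that the $G_n$ are uniformly tame. Let $G$ be a subsequential limit.

*Step 2: use of the breakdown hypothesis.* Fix $j$ and a set $B$ of $s$ blocks, and let $I$ be the set of their rows. Call observation $i$ *bad* if $c_i=j$ or $b_i\in B$. This has probability $\alpha$. Given the set of bad indices, the other observations are independent with law
$$P_W=\frac1q\sum_{l\ne j}R(\,\cdot-a_l).$$
Here $R$ is the law of $W_b'V_1$ for $b$ uniform outside $B$. It is absolutely continuous and symmetric about zero.

Let $E_n(W)$ be the event that $T_n$ stays bounded when the bad observations of $X(W)$ are changed arbitrarily. We claim that
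$$\Pr(E_n(W))\to1. \tag{4.7}$$
The fraction of bad observations tends to $\alpha<\varepsilon_0$. For the ABP, (4.7) follows because $P_W\in\mathcal P_{\rm ac}$, and $P_W\in\mathcal P_{\rm sym}$ when $q=2$.

For the RBP, it suffices to find a member of the class of the form $P^*=(1-\alpha)P_W+\alpha Q$, with $Q$ a probability distribution. Indeed, replacing the bad observations by independent draws from $Q$ then gives a sample from $P^*$, to which the hypothesis applies.

For $\mathcal P_{\rm ac}$, and for $q=2$, take $P^*=P_W$. For $\mathcal P_{\rm sym}$ with $q=3$, choose $a^*$ completing the three points $a_l$, $l\ne j$, to a parallelogram, as in the example of Zhu *et al.* (2020). Then
$$P^*=\tfrac34P_W+\tfrac14R(\,\cdot-a^*)$$
is centrally symmetric. It has the required form because $1-\alpha\le3/4$. This proves (4.7).

*Step 3: vanishing.* Write $Z=(v,Y)$ in the coordinates attached to $\lambda_j$, and obtain $W^\epsilon$ from $W$ by replacing $v$ with $D_\epsilon v$. Its blocks are again invertible. For an observation that is not bad, this multiplies the affine coordinate $\lambda_j\circ\pi$ by $\epsilon$ and leaves the other coordinates unchanged. By equivariance,
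$$\lambda_j(\pi T_n(X(W^\epsilon)))=\epsilon\,\lambda_j(\pi T_n(\tilde X^\epsilon)),$$
where $\tilde X^\epsilon$ differs from $X(W)$ only in the bad observations. On $E_n(W)$ this tends to zero with $\epsilon$. By (4.6),
$$\limsup_{\epsilon\to0}|\lambda_j(\pi\Gamma_n(W^\epsilon))|\le C'(1+\|W\|)\{1-\Pr(E_n(W))\}.$$

By (4.7) and dominated convergence in $W$, each limit (4.2) for $G_n$ tends to zero as $n\to\infty$. The functions $F_\psi$ converge locally uniformly along the subsequence, so $\lambda_j(G)$ vanishes on $\mathbf R^I$.

This holds for every $j$, and every set of at most $2q$ rows is contained in such an $I$. Proposition 4.1(i) is contradicted. □

## 5. Tail Behavior of Estimators Monotone on Average

Following Jurečková (1981) and Zuo (2000), tail performance at location zero is measured by
$$B(T_n;u,a)=\frac{\ln\Pr(u'T_n>a)}{\ln\Pr(u'X_1>a)},\qquad a\to\infty,$$
for fixed $n$. Large values are desirable. Lemma 4.2 yields a bound at explicit distributions, including those with independent Student coordinates. Let $e_1$ be the first coordinate vector.

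THEOREM 5.1. *Let $X_1,\dots,X_n$ be independent and identically distributed. Suppose that the first coordinate of $X_1$ has a symmetric density lying between two positive multiples of $(1+|x|)^{-1-\nu}$, $\nu>0$. Suppose also that the remaining coordinates are independent of it and have a positive joint density. Then every affine equivariant $T_n$ that is monotone on average satisfies*
$$\limsup_{a\to\infty}B(T_n;e_1,a)\le\lceil n/(d+1)\rceil+2(d-2),$$
*whereas $\liminf_{a\to\infty}B(H_n;e_1,a)\ge\lceil n/(d+1)\rceil$.*

PROOF. By Lemma 4.2 there are $\psi$ and $v^0\in\mathbf R^I$, $|I|\le m_n$, such that $|F_\psi|$ is bounded away from zero on a cube $Q$ centered at $v^0$. Also, $T_n$ is essentially bounded on $Q\times\operatorname{supp}\psi$.

Hence there are constants $c_1,c_2,c_3>0$ with the following property. For almost every $v\in Q$, the set $\{Y\in\operatorname{supp}\psi:|T_{n,1}(v,Y)|>c_1\}$ has Lebesgue measure at least $c_2$, and so probability at least $c_3$.

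We have $T_{n,1}(\pm tv,Y)=\pm t\,T_{n,1}(v,Y)$. By independence and symmetry, for $t\ge1$,
$$2\Pr(T_{n,1}>c_1t)\ge c_3\Pr(v\in tQ)\ge c_4t^{-\nu|I|},$$
with $c_4>0$. The last inequality holds because each coordinate outside $I$ contributes a factor bounded away from zero. Since $\Pr(e_1'X_1>a)$ is of order $a^{-\nu}$, the upper bound follows.

If $e_1'H_n>a$, then at least $k_n$ observations have first coordinate above $a$. The probability of this is at most $\binom n{k_n}\Pr(e_1'X_1>a)^{k_n}$, which gives the lower bound. □

## 6. The Trade-off Among Monotonicity, Equivariance and Breakdown

Theorems 2.1 and 4.2 answer the question of Zuo (2000) in the negative for every notion in Definition 2.2. For $d\ge2$, no affine equivariant sequence that is monotone in one of these senses has a limiting ABP above $1/3$ throughout $\mathcal P_{\rm sym}$.

Any two of the three properties can be combined. The classical high breakdown estimators are affine equivariant. The halfspace median $H_n$ is affine equivariant and monotone on average. For the remaining pair, consider the orthomedian of Grübel (1996),
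$$d\int u\,\mathrm{Med}(u'x_1,\dots,u'x_n)\,\sigma(du).$$
It is equivariant under similarities and inherits the breakdown point of the univariate median. If each $x_i$ moves by $c_ie$ with $c_i\ge0$, the change in the median in direction $u$ is zero or has the sign of $u'e$. So the orthomedian is directionally monotone.

Two questions remain open. For $d\ge3$, Theorems 4.1 and 5.1 leave a gap of $2(d-2)$ observations. Also, Theorem 4.2 concerns guarantees over classes, and the unfavorable distributions in its proof are finite mixtures of uniform distributions on parallelepipeds. It does not determine the best breakdown point at a single prescribed distribution, such as the normal.
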